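# THE NUMBER OF ITERATIONS OF THE CONCUS–GOLUB–WIDLUND METHOD UNDER A GAUSSIAN MODEL OF ROUNDING ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Lanczos method of Concus, Golub and Widlund when each operator-vector product and each inner product carries an independent Gaussian error of size $\sigma$. The leading eigenvalues are assumed to be separated and to be represented in the initial residual. We prove that, for small $\sigma$ and with high probability, the rate of convergence is limited by the Green function of these eigenvalues, enlarged to discs of radius about $\sigma$. Within the model, this is a converse of Greenbaum's theorem. For eigenvalues $\pm iA\lambda_j$ with $\lambda_j\approx cj^{-1/d}$, the upper and lower bounds meet. In a specified joint limit of high precision and large $A$, the number of steps which reduces the residual by a factor $\varepsilon$ is asymptotic to
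$$\frac{c\,\pi^{1/d}}{\Gamma(1+1/d)}\;\frac{A\log(1/\varepsilon)}{(\log(1/\sigma))^{1/d}},$$
whereas exact arithmetic needs $(A\log(1/\varepsilon))^{d/(d+1)+o(1)}$ steps. The hypotheses are verified for a convection-diffusion problem with constant coefficients on fine meshes.

**1. Introduction.** This paper concerns the number of steps taken by the method of Concus and Golub [2] and Widlund [13] for the equation
$$(M-AN)u=f. \tag{1.1}$$
Here $M$ and $N$ are real $n\times n$ matrices, $M$ is symmetric and positive definite, and $N$ is skew-symmetric. We use the inner product defined by $M$, in which $K=M^{-1}N$ is skew-symmetric. We assume that $\|K\|\le1$, so that the parameter $A\ge1$ measures the departure from symmetry. For a convection-diffusion problem, $A$ is the strength of the convection.

Widlund proved that the method converges superlinearly when $K$ is a compact operator. A Chebyshev estimate suggests a number of steps proportional to $A$, but he observed growth like $A^{0.60}$ in one space dimension and $A^{0.69}$ in two. His experiments also suggested that the method is numerically stable. We ask what the true law is, and whether it survives rounding errors.

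We model these errors by independent Gaussian variables of size $\sigma$, as described in § 2. In § 3 we bound the residual from both sides by Green functions of a slightly enlarged spectrum. The lower bound is the main result. It requires that the gaps between the leading eigenvalues, and their weights in the initial residual, exceed a small power of $\sigma$. It also requires that $n$ and $A$ be at most a small power of $1/\sigma$, and that the number of steps be less than the number of these eigenvalues.

In § 4 we evaluate both bounds for spectra which obey a law of Weyl's type, and obtain the formula of the abstract. The limit is one in which the number of steps is large compared with the number of digits, while $\log n$ and $\log A$ are small compared with it. In this range the errors raise the exponent of $A$ from $d/(d+1)$ to $1$. Widlund's two-dimensional test problem is treated in § 5.

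The difficulty in the lower bound is that the coefficients of the method depend on earlier errors, and might compensate for them. Skew-symmetry allows us to rule this out. The component of a Lanczos vector along an eigenvector is complex. The Wronskian of its real and imaginary parts vanishes in exact arithmetic, and it is changed by errors which the inner products hardly detect. This argument does not cover the conjugate gradient method for real symmetric matrices. Nor do we claim a lower bound for any particular floating point arithmetic.

The delay of convergence by rounding errors has long been known; see Meurant and Strakoš [7]. Greenbaum [4] proved that a perturbed Lanczos recurrence is an exact one for *some* matrix with eigenvalues near the given ones. Greenbaum and Strakoš [5] found experimentally that computations behave as if tiny intervals about the eigenvalues were *filled* with spectrum. Notay [9] estimated the delay caused by isolated eigenvalues. Musco, Musco and Sidford [8] proved lower bounds for polynomial approximation on such intervals, which limit what can be deduced from Greenbaum's theorem. Examples with exactly specified rounding are given by Sinha [12]. We know of no earlier proof that typical errors produce the full delay predicted in [5].

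Our upper bound is a version of Greenbaum's theorem. We prove it, using a construction of Paige [10], because we need intervals whose width is linear in $\sigma$. For superlinear convergence in exact arithmetic, see Beckermann and Kuijlaars [1] and Francesconi, Karátson, Lados and Rowlett [3]. Implementations of the present method are compared by Higgins, Reed and Szyld [6]. The potential theory that we use can be found in Ransford [11].

**2. Derivation of the perturbed recurrence.** Let $\xi_0,\xi_1,\dots$ be standard Gaussian vectors with respect to the $M$-inner product. Let $\tau_0,\tau_1,\dots$ be standard Gaussian scalars. All of them are independent. We perturb the version of the method in which the preconditioned residual $v^{(s)}$ is updated recursively.

ALGORITHM. Let $u^{(-1)}=u^{(0)}=v^{(-1)}=0$, $v^{(0)}=M^{-1}f$, $\rho_0=\|v^{(0)}\|^2$ and $\omega_1=1$. For $s=0,1,\dots$, compute
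$$\begin{aligned}
u^{(s+1)}&=u^{(s-1)}+\omega_{s+1}(v^{(s)}+u^{(s)}-u^{(s-1)}),\\
v^{(s+1)}&=(1-\omega_{s+1})v^{(s-1)}+\omega_{s+1}A\,(Kv^{(s)}+\sigma\sqrt{\rho_s}\,\xi_s),\\
\rho_{s+1}&=e^{2\sigma\tau_s}\|v^{(s+1)}\|^2,\qquad
\omega_{s+2}=\bigl(1+\rho_{s+1}/(\rho_s\omega_{s+1})\bigr)^{-1}.
\end{aligned}$$

As in [13], we stop at the first $k$ for which $\sqrt{\rho_k/\rho_0}\le\varepsilon$. We denote this $k$ by $k(\varepsilon)$. Since $0<\omega_s\le1$, induction shows that $v^{(k)}$ differs from the true preconditioned residual by at most $A\sigma\sum_{s<k}\sqrt{\rho_s}\|\xi_s\|$.

Put $q_s=v^{(s)}/\sqrt{\rho_s}$ and $\beta_{s+1}=\sqrt{\rho_{s+1}/\rho_s}\,/(A\omega_{s+1})$, with $q_{-1}=0$ and $\beta_0=1$. Substitution gives
$$\beta_{s+1}q_{s+1}=Kq_s+\beta_sq_{s-1}+\sigma\xi_s,\qquad \|q_{s+1}\|=e^{-\sigma\tau_s}. \tag{2.1}$$
Define polynomials by $P_{-1}=0$, $P_0=1$ and
$$\beta_{s+1}P_{s+1}(z)=zP_s(z)-\beta_sP_{s-1}(z). \tag{2.2}$$
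Both $y_s=\sqrt{\rho_0/\rho_s}$ and $y_s=i^{-s}P_s(i/A)$ satisfy $\beta_{s+1}y_{s+1}=y_s/A+\beta_sy_{s-1}$, with $y_{-1}=0$ and $y_0=1$. Hence
$$\sqrt{\rho_k/\rho_0}=1/|P_k(i/A)|. \tag{2.3}$$

Let $\lambda_1>\lambda_2>\cdots$ be the distinct positive eigenvalues of the Hermitian operator $H=-iK$, followed by zeros. Our hypothesis involves an integer $J\ge2$ and a number $Q\ge\max(n,A)$.

**(S)** *For $j\le J$, we have $\lambda_j-\lambda_{j+1}\ge1/Q$, and the projection of $q_0$ on the eigenspace of $\lambda_j$ has norm at least $1/Q$.*

Let $X=\{\pm\lambda_1,\dots,\pm\lambda_J\}$, and note that $2J\le Q$. For $x\in X$, let $\psi$ be the normalized projection of $q_0$ on the eigenspace of $x$. Put $c_s=(-i)^s\psi^*q_s$. Then $|c_0|\ge1/Q$ and
$$\beta_{s+1}c_{s+1}=xc_s-\beta_sc_{s-1}+\sigma\zeta_s,\qquad \zeta_s=(-i)^{s+1}\psi^*\xi_s. \tag{2.4}$$
Since $\psi$ is orthogonal to $\bar\psi$, the variable $\zeta_s$ is a rotation invariant complex Gaussian. The part of $q_s$ in the span of $\psi$ and $\bar\psi$ has squared norm $2|c_s|^2$.

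Finally, let $\mathcal G$ be the event that $\|\xi_s\|\le Q^2$ and $|\tau_s|\le Q^2$ for all $s<2J$. By Chebyshev's inequality, its probability is at least $1-2Q^{-2}$. We write $\eta=\sigma Q^2$.

**3. Results on convergence.** For a compact set $F$, let $g(z;F)$ be the Green function of its complement with pole at infinity, extended by zero on $F$.

THEOREM 1. *There is an absolute constant $C$ with the following property. Assume* (S), *$Q\ge C$ and $0<\sigma\le Q^{-C}$. Let $F_0$ be the union of the closed discs of radius $\sigma Q^{-C}$ about the points of $X$. For $1\le m<J$, let $\alpha_m=(\lambda_m+\lambda_{m+1})/2$, and let $F_m$ be the union of $[-\alpha_m,\alpha_m]$ and the closed discs of radius $\sigma Q^{C}$ about $\pm\lambda_1,\dots,\pm\lambda_m$. Then, with probability at least $1-1/Q$, for all such $m$ and all $k<2J$,*
$$\sqrt{\rho_k/\rho_0}\ \ge\ Q^{-C}\exp\bigl(-k\,g(i/A;F_0)\bigr), \tag{3.1}$$
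$$\min_{s\le k}\sqrt{\rho_s/\rho_0}\ \le\ Q^{C}\exp\Bigl(-k\,g(i/A;F_m)+\frac{2m}{A\alpha_m}\Bigr). \tag{3.2}$$

Throughout this section the implied constants are absolute, $Q$ is large, and $\sigma$ is below a sufficiently high power of $1/Q$. We begin with (3.2), which holds for every outcome in $\mathcal G$.

LEMMA 1. *On $\mathcal G$, for $k<2J$, the polynomials $P_0,\dots,P_k$ are orthonormal for a probability measure supported within $\delta=O(Q^3\eta)$ of the spectrum of $H$. Moreover, $Q^{-2}/8\le\beta_s\le2$ for $s\le k$.*

*Proof.* Let $Z$ have the columns $(-i)^sq_s/\|q_s\|$, $0\le s\le k$. Let $T$ be the symmetric tridiagonal matrix with zero diagonal and off-diagonal elements $\beta_1,\dots,\beta_k$. Put $\bar\beta=\max_{0\le s\le k}\beta_s$ and $V=\operatorname{span}(e_0,\dots,e_{k-1})$. By (2.1), the first $k$ columns of $HZ-ZT$ are $O(\eta\bar\beta)$.

Write $Z^*Z=I+U+U^*$ with $U$ strictly upper triangular. The matrix $E=TU-UT$ is upper triangular. Its diagonal is imaginary, because the first superdiagonal of $U$ is. Also, $E-E^*=TZ^*Z-Z^*ZT$, and the elements of this matrix with both indices below $k$ are $O(\eta\bar\beta)$. Hence $\|E|_V\|=O(k\eta\bar\beta)$.

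Following Paige [10], put
$$S=U(I+U)^{-1},\qquad D=Z(I+U)^{-1}.$$
Then $D^*D+S^*S=I$. Thus $D$ and $S$ are contractions, and $\|(I+U)^{-1}\|=\|I-S\|\le2$. Since $S^{k+1}=0$, the matrix $Y$ obtained by stacking $D,DS,\dots,DS^k$ is an isometry. The space $V$ is invariant under $S$, and
$$TS-ST=(I+U)^{-1}E(I+U)^{-1}.$$
It follows that $HDS^j-DS^jT=O(k^2\eta\bar\beta)$ on $V$ for $j\le k$.

Let $\tilde H$ be the direct sum of $k+1$ copies of $H$. Put $Y_V=Y|_V$ and $R=(\tilde HY-YT)|_V$. Then $\|R\|=O(k^3\eta\bar\beta)$, and $Y_V^*R$ is Hermitian. The Hermitian matrix
$$\hat H=\tilde H-RY_V^*-Y_VR^*+Y_V(Y_V^*R)Y_V^*$$
is within $3\|R\|$ of $\tilde H$, and $\hat HY=YT$ on $V$. Therefore the vectors $P_s(\hat H)Ye_0=Ye_s$ are orthonormal. It also follows that $\bar\beta\le1+O(k^3\eta\bar\beta)$, so that $\bar\beta\le2$. The spectral measure of $\hat H$ for $Ye_0$ is the required measure.

For the lower bound on $\beta_s$, let $T_s$ be the leading $s\times s$ block of $T$. Since $s<2J$, some $x\in X$ is at a distance at least $1/(2Q)$ from its spectrum. Apply $x-T_s$ to $(c_0,\dots,c_{s-1})^T$ and use (2.4). This gives $|c_0|/(2Q)\le2\beta_s+\sqrt Q\,\eta$. $\square$

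By Lemma 1 and the Schwarz inequality, every polynomial $\Pi$ of degree at most $k$ satisfies
$$|\Pi(z)|\le\sqrt{k+1}\,\max_{s\le k}|P_s(z)|\cdot\max|\Pi|, \tag{3.3}$$
where the last maximum is over the support of the measure.

*Proof of* (3.2). Shrinking a set increases its Green function, so we may take the discs of $F_m$ to have radius $2\delta$. Let $I_m=[-\alpha_m,\alpha_m]$, and define $\Psi(z)$ by $z=\alpha_m(\Psi+\Psi^{-1})/2$ and $|\Psi|\ge1$. Let $G(z,t)$ be the Green function of the complement of $I_m$ with pole $t$. Let $\nu$ be the equilibrium measure of $F_m$, and $\nu_x$ its mass on the circle about $x$. By the Riesz decomposition,
$$g(z;F_m)=\log|\Psi(z)|-\int_{F_m\setminus I_m}G(z,t)\,d\nu(t).$$
Taking the product over the $2m$ centers, put
$$\Theta(z)=\Psi(z)^k\prod_x\Bigl(\frac{\Psi(z)-\Psi(x)}{\Psi(x)\Psi(z)-1}\Bigr)^{\lceil k\nu_x\rceil}.$$
Then $\log|\Theta(z)|=k\log|\Psi(z)|-\sum_x\lceil k\nu_x\rceil G(z,x)$, and $|\Theta|=1$ on $I_m$.

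Let $z$ equal $i/A$ or lie within $\delta$ of a center. Near any center $x$, the function $G(z,t)+\log|z-t|$ is harmonic in $t$ with gradient at most $Q^{O(1)}$. Hence, for $|t-x|=2\delta$,
$$G(z,t)=G(z,x)+O(\delta Q^{O(1)}),$$
unless $|z-x|\le\delta$. In that case $|z-x|\le|z-t|$, and the relation holds with $\le$ in place of equality. Since $\Psi(i/A)$ is imaginary and $\Psi(x)$ is real, we also have $G(i/A,x)\le\log|\Psi(i/A)|\le1/(A\alpha_m)$. We conclude that $\log|\Theta|\le1$ within $\delta$ of each center, and that
$$\log|\Theta(i/A)|\ge k\,g(i/A;F_m)-2m/(A\alpha_m)-1.$$

Expand $\Theta=\sum_{j\le k}r_j\Psi^j$, where $\sum|r_j|^2=1$. The function $\Pi=r_0+\sum_{j=1}^kr_j(\Psi^j+\Psi^{-j})$ is a polynomial in $z$ of degree at most $k$. The difference $\Pi-\Theta$ is bounded and analytic outside $I_m$. Its modulus is at most $1+2\sqrt{k+1}$ on $I_m$, and therefore everywhere. Now (3.3), (2.3) and $P_0=1$ give (3.2). $\square$

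We turn to the lower bound. For $r\ge-1$, let $\phi^r_s(z)$, $s\ge r$, be the solution of (2.2) with $\phi_r^r=0$ and $\beta_{r+1}\phi^r_{r+1}=1$. It is the response at step $s$ to a unit error at step $r$, and $\phi^{-1}_s=P_s$. Fix $x\in X$, abbreviate $\phi^r_s(x)$ to $\phi^r_s$, and put
$$\Phi(a,b)=\max_{a\le r<s\le b}|\phi^r_s|,\qquad B=\sigma^{-1/5},\qquad W_s=\beta_{s+1}\operatorname{Im}(\bar c_sc_{s+1}).$$
The number $W_s$ is the Wronskian of $\operatorname{Re}c$ and $\operatorname{Im}c$. By (2.4),
$$W_s=W_{s-1}+\sigma\operatorname{Im}(\bar c_s\zeta_s),\qquad W_{-1}=0. \tag{3.4}$$

To deal with the dependence of the coefficients on the errors, we change variables. Fix $b\le2J-2$, and describe the steps $0,\dots,b$ by $\xi_0,\dots,\xi_b$ and $\log\beta_1,\dots,\log\beta_{b+1}$. By (2.1), this change is triangular with constant Jacobian. In the new variables each $q_s$ is an affine function of the vectors $\xi_r$, and the joint density is proportional to
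$$\exp\Bigl(-\tfrac12\sum_{s\le b}\|\xi_s\|^2-\tfrac12\sum_{s\le b}\tau_s^2\Bigr),\qquad \tau_s=-\sigma^{-1}\log\|q_{s+1}\|. \tag{3.5}$$

Let $0\le r\le b$, and let $\chi$ be a number of modulus one determined by the steps before $r$. Write $\zeta_r=\chi(t+it')$. We vary $t$ and keep all the other new variables fixed. An increment $\Delta t$ adds $\sigma\chi\phi^r_s\Delta t$ to $c_s$ for $s>r$. Call an outcome *quiet* for $(r,b,\chi)$ if $|t|\le Q^2$, $|\tau_s|\le Q^2$ for $s\le b$, and
$$|\phi^r_s|\le B,\qquad|\phi^r_s\operatorname{Re}(\bar\chi c_s)|\le1,\qquad r<s\le b+1.$$

LEMMA 2. *Let $a_0$ and $a_1$ be real functions of the variables other than $t$. The probability that the outcome is quiet and $|a_0+a_1t|<Q^{-10}|a_1|$ is $O(Q^{-6})$.*

*Proof.* Start from a quiet point, and let $|\Delta t|\le Q^{-4}$. Then $\|q_s\|^2$ changes by at most $4\sigma|\Delta t|+2\sigma^2B^2|\Delta t|^2$. Each $\tau_s$ therefore changes by $O(|\Delta t|)$, and (3.5) changes by a bounded factor. Since the conditional density of $t$ has integral one, it is $O(Q^4)$ at every quiet point. The values of $t$ in question lie in an interval of length $2Q^{-10}$. $\square$

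LEMMA 3. *With probability $1-O(Q^{-2})$, the event $\mathcal G$ occurs and the following holds for every $x\in X$. We have $|W_0|\ge\sigma Q^{-5}$. Whenever $0\le a<b\le2J-2$ and $\Phi(a,b+1)\le B$, we also have*
$$\sigma\bigl(c^*+\sigma\Phi(a,b)\bigr)\le Q^{O(1)}|W_b|,\qquad c^*=\max_{a\le s\le b}|c_s|. \tag{3.6}$$

*Proof.* The statement about $W_0$ follows from (3.4). For $r\le b$, the recurrences give
$$m_r:=\beta_{b+1}(c_b\phi^r_{b+1}-c_{b+1}\phi^r_b)=c_r-\sigma\sum_{r<s\le b}\phi^r_s\zeta_s. \tag{3.7}$$
When $\zeta_r$ is varied as above, $m_r$ is constant, and $W_b$ is an affine function of $t$ with slope $\sigma\operatorname{Im}(\chi\bar m_r)$. We apply Lemma 2 to $W_b$ with $\chi=1$, with $\chi=i$, and with $\chi=ic_r/|c_r|$ (taken as $1$ if $c_r=0$). We also apply it to $\operatorname{Re}m_r$ as a function of $\operatorname{Re}\zeta_s$, $r<s\le b$, for which the slope is $-\sigma\phi^r_s$.

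There are $O(Q^4)$ applications in all, so the exceptional events have total probability $O(Q^{-2})$. Suppose that $\mathcal G$ occurs and that none of them does. There are two cases.

First let $c^*\ge\sigma^{1/2}$. Choose $r\in[a,b]$ with $|c_r|=c^*$, and let $\chi=ic_r/|c_r|$. The sequence $y_s=\operatorname{Re}(\bar\chi c_s)$ satisfies (2.2) at $x$ with errors at most $\eta$. Moreover, $y_r=0$ and $\beta_{r+1}y_{r+1}=W_r/c^*$. By (3.4), $|W_r|\le2Q\eta$. Thus, for $r<s\le b+1$,
$$|\phi^r_sy_s|\le B^2(2Q\eta\sigma^{-1/2}+Q\eta)\le1,$$
and the outcome is quiet. By (3.7), $|m_r-c_r|\le Q\eta B\le c^*/2$. The slope of $W_b$ is therefore at least $\sigma c^*/2$, and $|W_b|\ge Q^{-10}\sigma c^*/2$. Since $\sigma\Phi(a,b)\le c^*$, this gives (3.6).

Now let $c^*<\sigma^{1/2}$. By (2.4) and Lemma 1, $|c_{b+1}|\le Q^{O(1)}\sigma^{1/2}$. Hence the outcome is quiet for every $r\in[a,b]$ and every $\chi$. We obtain, for such $r$ and for $r<s\le b$,
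$$|W_b|\ge Q^{-10}\sigma|m_r|/2,\qquad |m_r|\ge Q^{-10}\sigma|\phi^r_s|.$$
Together these bound the term $\sigma^2\Phi(a,b)$ in (3.6). The other term is then bounded by using $|c_r|\le|m_r|+Q\eta\Phi(a,b)$. $\square$

*Proof of* (3.1). Assume the conclusions of Lemma 3, and let $1\le k<2J$. Fix $x\in X$ and a complex $z$ with $|z-x|\le\sigma$. The vector $\mathbf c_s=(\operatorname{Re}c_s,\operatorname{Im}c_s)$ satisfies (2.2) at $z$ with errors at most $2\eta$.

If $W_s\ne0$, there is a unique $\gamma_s\in\mathbb C^2$ such that $P_j(z)=\gamma_s\cdot\mathbf c_j$ for $j=s,s+1$. The vector
$$\mathbf w_s=\beta_{s+1}\bigl(P_s(z)\mathbf c_{s+1}-P_{s+1}(z)\mathbf c_s\bigr)$$
then has norm $|\gamma_s||W_s|$. For every $s$ we have $|\mathbf w_s-\mathbf w_{s-1}|\le2\eta|P_s(z)|$, with $\mathbf w_{-1}=0$. In particular, $|\gamma_0|\le Q^{O(1)}$.

Let $a$ and $b$ be as in Lemma 3, with $W_a\ne0$. The identity
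$$\phi^r_s(z)=\phi^r_s+(z-x)\sum_{r<j<s}\phi^j_s\,\phi^r_j(z)$$
shows that $|\phi^r_s(z)|\le2\Phi(a,b)$ for $a\le r<s\le b$. Comparing $P_s(z)$ with $\gamma_a\cdot\mathbf c_s$, we find that
$$|P_s(z)|\le|\gamma_a|\bigl(c^*+4Q\eta\Phi(a,b)\bigr),\qquad a\le s\le b.$$
By (3.4), $|W_a|\le|W_b|+Q\eta c^*$. Hence
$$|\gamma_b||W_b|=|\mathbf w_b|\le|\gamma_a|\Bigl(|W_b|+Q\eta c^*+2Q\eta\bigl(c^*+4Q\eta\Phi(a,b)\bigr)\Bigr).$$
By (3.6), this gives $|\gamma_b|\le Q^{O(1)}|\gamma_a|$.

Choose $0=a_0<a_1<\cdots<a_m=k-1$ successively, taking for $a_{j+1}$ the largest $b\le k-1$ with $\Phi(a_j,b+1)\le B$. Lemma 1 shows that $b=a_j+1$ is always admissible. The preceding estimate yields
$$|P_k(z)|\le Q^{O(m+1)}. \tag{3.8}$$

We next bound $m$. For $j<m-1$ we have $\Phi(a_j,a_{j+1}+2)>B$. Taking every third $j$, we find $m'\ge(m-1)/3$ disjoint open intervals $(r,s)\subset(0,k)$ with $|\phi^r_s|>B$. The formulas that we need are
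$$\phi^r_s(w)=\frac{\det(w-T_{r,s})}{\beta_{r+1}\cdots\beta_s},\qquad
\frac{\phi^r_j(w)\phi^j_s(w)}{\phi^r_s(w)}=\bigl((w-T_{r,s})^{-1}\bigr)_{jj},$$
where $T_{r,s}$ is the block of $T$ with indices strictly between $r$ and $s$. Also, for $s>r+1$, the corner element of $(w-T_{r,s})^{-1}$ is $1/(\beta_{r+1}\beta_s\phi^r_s(w))$.

Take $w=x+i\Delta$ with $\Delta=1/(4Q)$. The resolvents have norm at most $1/\Delta$, and the zeros of $\phi^r_s$ are real. Therefore
$$|\phi^r_s(w)|\ge\Delta|\phi^r_j(w)||\phi^j_s(w)|,\qquad|\phi^r_s(w)|\ge\max(\Delta/4,|\phi^r_s|).$$
Splitting $(-1,k)$ at the endpoints of the $m'$ intervals, we obtain
$$|P_k(w)|\ge(\Delta/4)(\Delta^3B/4)^{m'}.$$
Combined with (3.8), this proves that
$$\log|P_k(z)|\le O(\log Q)+\theta\log|P_k(x+i\Delta)|,\qquad|z-x|\le\sigma, \tag{3.9}$$
where $\theta=C_1\log Q/\log(1/\sigma)$ and $C_1$ is absolute.

It remains to apply the maximum principle. Let $g$ be the Green function for the discs of radius $\sigma'$ about $X$, where $\sigma^2\le\sigma'<\sigma$. By Harnack's inequality, $g\ge g(x+i\Delta)/C_2$ on the circle $|z-x|=\Delta$, with $C_2$ absolute. Comparison with a logarithm in the annulus $\sigma'<|z-x|<\Delta$ gives
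$$g(z)\ge\frac{\log(\sigma/\sigma')}{C_2\log(\Delta/\sigma')}\,g(x+i\Delta)\ge\theta\,g(x+i\Delta),\qquad|z-x|=\sigma,$$
if we choose $\sigma'=\sigma Q^{-2C_1C_2}$.

Let $\mu$ be the maximum of $\log|P_k|-kg$ on the circles of radius $\sigma$ about $X$. This function is subharmonic outside these circles and bounded at infinity, so it is at most $\mu$ there. Thus (3.9) gives $\mu\le O(\log Q)+\theta\mu$. Since $\theta\le1/2$, we have $\mu\le O(\log Q)$. Evaluation at $i/A$ and (2.3) give (3.1). $\square$

**4. The asymptotic number of iterations.** We now show that the two bounds agree for spectra of Weyl's type. Put $p=\log(1/\sigma)$ and $\ell=\log(1/\varepsilon)$.

THEOREM 2. *Fix $d\ge1$, $c>0$ and $\kappa>0$. Consider a sequence of problems with $p\to\infty$ which satisfy* (S) *with $J=\lceil(Ap)^{3d}\rceil$. Assume that, uniformly,*
$$\lambda_j=c\,j^{-1/d}\bigl(1+O(j^{-\kappa})\bigr),\qquad j\le J, \tag{4.1}$$
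*and that*
$$\log Q=p^{o(1)},\qquad\log Q=o(\ell),\qquad\ell\le p/2,\qquad A\ell/p^{1+1/d}\to\infty. \tag{4.2}$$
*Then, in probability,*
$$k(\varepsilon)=(1+o(1))\,\frac{c\,\pi^{1/d}}{\Gamma(1+1/d)}\,\frac{A\ell}{p^{1/d}}. \tag{4.3}$$
*For the same problems in exact arithmetic, $k(\varepsilon)$ is at most $O((A\ell)^{d/(d+1)})$ and at least $(A\ell)^{d/(d+1)-o(1)}$. In particular, the ratio of the perturbed count to the exact count tends to infinity.*

For example, (4.2) holds if $\varepsilon=\sigma^{1/2}$, $A$ is a fixed power of $p$ with exponent greater than $1/d$, and $Q$ is bounded by a power of $p$.

In the proof we may assume that $\kappa\le1/2$. We write $C_d=\pi^{-1/d}\Gamma(1+1/d)$. After scaling, the many small discs act as a boundary condition of the third kind, and we first solve this limiting problem.

LEMMA 4. *There is an even, bounded probability density $\varrho_0$, continuous and positive at $0$, whose potential $U_0(z)=\int\log|1-z/t|\,\varrho_0(t)\,dt$ satisfies, for real $x$,*
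$$U_0(x)=|x|^{d+1}\varrho_0(x)/d,\qquad xU_0'(x)=O(\min(|x|^{d+1},1)). \tag{4.4}$$
*Moreover, $U_0(iy)/y\to C_d$ as $y\downarrow0$.*

*Proof.* For $0<\operatorname{Re}s<d+1$, let
$$E(s)=E_0\exp\int_0^\infty\frac{\cosh((2s-d-1)t)-1}{2t\cosh t\,\sinh(td)}\,dt.$$
Then $E(s)=E(d+1-s)$, so we can choose $E_0$ such that $E(1)=E(d)=\pi/(2d)$. Also, $|E(s)|\le E(\operatorname{Re}s)$. The classical formula
$$\int_0^\infty\frac{\sinh((2s-1)t)}{t\cosh t}\,dt=\log\tan\frac{\pi s}2,\qquad0<\operatorname{Re}s<1,$$
gives $E(s+d)=\tan(\pi s/2)E(s)$. Hence $\mathcal M(s)=\pi^{-s/d}\Gamma(s/d)E(s)$ satisfies
$$s\tan(\pi s/2)\,\mathcal M(s)=\pi d\,\mathcal M(s+d). \tag{4.5}$$
This relation continues $\mathcal M$ to $-1/2\le\operatorname{Re}s\le d+3/2$, with exponential decay as $|\operatorname{Im}s|\to\infty$. In this strip there is a double pole at $0$ with leading term $s^{-2}$, a simple pole at $d+1$ with residue $-C_d/(\pi d)$, and no other pole.

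For $z=x+iy=re^{i\varphi}$, $0\le\varphi\le\pi$, define the harmonic function
$$U_0(z)=\frac1{2\pi i}\int_{\operatorname{Re}s=1/2}\mathcal M(s)\,r^s\,\frac{\cos(s(\varphi-\pi/2))}{\cos(\pi s/2)}\,ds.$$
By (4.5) and a shift of the contour,
$$\partial_yU_0(x)=\pi d\,|x|^{-d-1}U_0(x),\qquad x\ne0. \tag{4.6}$$
Moving the contour to $\operatorname{Re}s=-1/2$ gives $U_0=\log r+\text{const}+o(1)$ at infinity. Moving it to $\operatorname{Re}s=3/2$ gives $U_0=C_dy+O(r^{3/2})$ at the origin, since $2\mathcal M(1)/\pi=C_d$. On the real axis we can move it to $\operatorname{Re}s=d+3/2$, which gives $U_0(x)\sim C_d|x|^{d+1}/(\pi d)$ as $x\to0$. The same shifts, with an extra factor $s$, give the bound on $xU_0'$.

A negative minimum of $U_0$ would be attained at a real $x\neq0$, where it would contradict (4.6). Thus $U_0\ge0$. After even reflection in the real axis, $U_0$ is subharmonic with Riesz density $\varrho_0=\partial_yU_0/\pi$. Its behavior at infinity shows that the total mass is one, and $U_0(0)=0$ fixes the constant in the potential. $\square$

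In the next lemma, $p$ may be any parameter tending to infinity.

LEMMA 5. *Assume* (S), (4.1), *$\log Q=p^{o(1)}$ and $Ap=o(J^{1/d})$. Let the discs in $F_0$ and $F_m$ have radii $\exp(-p+O(\log Q))$, and put $y=p^{1/d}/(cA)$. Then $g(i/A;F_0)=O(y)$. If $y\to0$, then*
$$\limsup g(i/A;F_0)/y\le C_d,$$
*and for every $\vartheta>0$ there is a fixed $R$ such that, with $m=\lceil Rp\rceil$,*
$$\liminf g(i/A;F_m)/y\ge C_d-\vartheta.$$

*Proof.* Divide the variable by $cp^{-1/d}$. The point $i/A$ becomes $iy$, and $\lambda_j$ becomes $x_j=\bar x_j(1+O(j^{-\kappa}))$, where $\bar x_t=(p/t)^{1/d}$. Put $w(z)=\log(1+|z|^{1+\kappa})$.

We need a barrier. For a small fixed $b>0$, let
$$U_1(z)=(1+\kappa)\int_0^1g(z;[-bt,bt])\,t^\kappa\,dt.$$
This is the potential, in the sense of Lemma 4, of a probability density $\varrho_1=O(1/b)$ supported in $[-b,b]$. Since $g(x;[-bt,bt])\ge\log^+(|x|/(bt))$, we have $U_1(x)\ge\text{const}\cdot w(x/b)$, with a positive constant independent of $b$.

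Let $(U,\varrho)$ be either $(U_0,\varrho_0)$ or $(U_1,\varrho_1)$. For $j<J$, move the mass $\nu_j$ of $[\bar x_j,\bar x_{j-1})$ to $x_j$. Move the remaining mass on the positive axis, which is $O(x_J)$, to $x_J$. Do the same on the negative axis, and let $\tilde U$ be the resulting potential. A change of variable gives
$$p\nu_j=\frac1d\int_{j-1}^j\bar x_t^{\,d+1}\varrho(\bar x_t)\,dt,\qquad j<J. \tag{4.7}$$

Let $D(t)$ be the change in the mass of $(t,\infty)$. For $t\le2x_J$ we have $D(t)=O(t)$. For larger $t$, the number of $x_j>t$ differs from $pt^{-d}$ by $O(1+(pt^{-d})^{1-\kappa})$. By (4.7), the masses concerned are $O(t^{d+1}/p)$ if $t\le1$, and $O(p^{-1}\log p)$ otherwise. Hence
$$D(t)=O\bigl(p^{-\kappa}\log p\cdot\min(t^{1+\kappa},1)\bigr),\qquad t>2x_J.$$
For $\operatorname{Im}z\ge Q^{-3}$ and $|z|\le Q^2$, integration by parts now gives
$$|\tilde U(z)-U(z)|\le\int_0^\infty\frac{2|z|^2|D(t)|}{t\,|t^2-z^2|}\,dt\le o(1)\,w(z)+O(x_J\log Q). \tag{4.8}$$
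Here the singularity near $t=|z|$ costs a factor $O(\log Q)$, and we have used $p^{-\kappa}\log^2Q\to0$. Note also that $px_J=o(y)$.

Next pass from $x_j+iQ^{-3}$ to the boundary of the disc about $x_j$. The potential of the mass at $x_j$ changes by $\nu_j(-p+O(\log Q))$. That of the other masses changes by $O(Q^{-2})=o(y)$. Also, $U(x_j+iQ^{-3})=U(x_j)+O(Q^{-3})$. On this boundary we therefore have, uniformly in $j<J$,
$$\tilde U=U(x_j)-p\nu_j+o(1)\,w(x_j)+o(y).$$
For $j=J$ we simply have $\tilde U=o(y)$.

For $U_0$, the relations (4.4) and (4.7) give
$$U_0(x_j)-p\nu_j=O\bigl(j^{-\kappa}\min(x_j^{d+1},1)\bigr)=o(1)\,w(x_j).$$
For $j\le\sqrt p$, the last step uses the fact that $w(x_j)$ is of order $\log p$. For $U_1$, the mass $\nu_j$ vanishes unless $\bar x_j\le b$, and then $p\nu_j=O(b^d(x_j/b)^{d+1})\le U_1(x_j)/2$ if $b$ is small. Thus, for any fixed small $\theta>0$, on all the circles,
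$$\tilde U_0+\theta\tilde U_1\ge-o(y),\qquad\tilde U_0-\theta\tilde U_1\le o(y). \tag{4.9}$$

The first function is harmonic outside $F_0$ and grows like $(1+\theta)\log|z|$. By the maximum principle and (4.8),
$$(1+\theta)\,g(i/A;F_0)\le U_0(iy)+\theta U_1(iy)+o(y).$$
Both densities are bounded, so both potentials are $O(y)$. With Lemma 4, this proves the assertions about $F_0$.

For $b$ and then $\theta$ small, $\varrho_0\ge\theta\varrho_1$. The second function in (4.9) is then the potential of a positive measure on the real axis. Its value at a real $x$ is at most its value at $x+iQ^{-3}$, which is
$$U_0(x)-\theta U_1(x)+o(1)\,w(x)+o(y).$$
Since $d>\kappa$, this is at most $o(y)$ on a fixed interval about $0$. That interval contains the scaled interval of $F_m$ if $R$ is large. The maximum principle gives
$$(1-\theta)\,g(i/A;F_m)\ge U_0(iy)-\theta U_1(iy)-o(y).$$
Taking $\theta$ small completes the proof. $\square$

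*Proof of Theorem* 2. By (4.2), $py=o(\ell)$, and hence $y\to0$. The main term in (4.3) is $k^*=\ell/(C_dy)$, which is $o(J)$. Fix $\vartheta>0$. By (3.1), Lemma 5 and $\log Q=o(\ell)$, the stopping test fails for all $k\le(1-\vartheta)k^*$, with probability tending to one.

In (3.2) take $m=\lceil Rp\rceil$. Then $2m/(A\alpha_m)=O(py)=o(\ell)$. For a suitable fixed $R$, Lemma 5 shows that the test is met by step $(1+\vartheta)k^*$. This proves (4.3).

In exact arithmetic, Lemma 1 holds with $\delta=0$. With $T_{2m}$ now denoting the Chebyshev polynomial, we follow [13] and use
$$\Pi(z)=T_{2m}(z/\lambda_m)\prod_{j\le m}(1-z^2/\lambda_j^2)$$
in (3.3). This polynomial has degree $4m$ and is bounded by one on the spectrum. Take $m=\lceil R(A\ell)^{d/(d+1)}\rceil$. Then $A\lambda_m\to\infty$, and $\log|\Pi(i/A)|\ge m/(A\lambda_m)-1\ge2\ell$ for a large fixed $R$. This gives the upper bound.

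For the lower bound, let $k=\lfloor(A\ell)^{d/(d+1)-\vartheta}\rfloor$ with $\vartheta$ small, and let $s\le k$. On $X$ we have $|P_s(x)|=|c_s/c_0|\le Q$. By Lemma 1, $|P_s(z)|\le Q^{O(k)}$ for $|z|\le2$. Hence $|P_s|\le2Q$ on the discs of radius $e^{-p'}$ about $X$, where $p'$ is a large constant multiple of $k\log Q$. The Bernstein–Walsh inequality and Lemma 5, with $p'$ in place of $p$, give
$$\log|P_s(i/A)|\le\log(2Q)+O\bigl(k\,(p')^{1/d}/A\bigr)=o(\ell).$$
Thus $k(\varepsilon)>k$. Finally, the ratio of the two counts is at least a constant times $(A\ell/p^{1+1/d})^{1/(d+1)}$, which tends to infinity. $\square$

**5. A model problem.** The main experiments in [13] include the equation
$$-\partial_x^2u-\partial_y^2u+A\,\partial_xu=f \tag{5.1}$$
on the unit square, with Dirichlet conditions and centered differences of mesh size $h$.

COROLLARY. *Let the discrete solution of* (5.1) *have independent standard Gaussian mesh values, independent of the errors. Assume that $p\to\infty$, that $h\le(Ap)^{-20}$, and that* (4.2) *holds with $1/h$ in place of $Q$. Then, in probability,*
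$$k(\varepsilon)=(1+o(1))\,\frac{A\log(1/\varepsilon)}{2\sqrt{\pi\log(1/\sigma)}}, \tag{5.2}$$
*whereas in exact arithmetic $k(\varepsilon)=(A\log(1/\varepsilon))^{2/3+o(1)}$.*

*Proof.* Separation of the variable $y$ leaves a tridiagonal Toeplitz pencil. The positive eigenvalues of $H$ are therefore given by
$$\frac1{\lambda^2}=\frac4{h^2}\Bigl(\frac{(2-\cos s\pi h)^2}{\cos^2r\pi h}-1\Bigr),\qquad1\le r<\frac1{2h},\quad1\le s<\frac1h.$$
The right-hand side increases with $r$ and with $s$. With $m=r^2+s^2$, Taylor expansion gives
$$\frac1{4\pi^2\lambda^2}=m+\frac{\pi^2h^2}6\,(m^2+4mr^2-r^4)+O(h^4m^3).$$
The $J$ largest eigenvalues thus have $m=O(J)=O(h^{-3/10})$. For these, the second term is $o(1)$ and the remainder is $o(h^2)$. For fixed $m$, the integer $4mr^2-r^4$ increases strictly with $r$. Hence these eigenvalues are simple, and their gaps exceed $h^3$.

There are $\pi t/4+O(\sqrt t)$ pairs $(r,s)$ with $m\le t$. This gives (4.1) with $d=2$, $\kappa=1/2$ and $c=1/(4\sqrt\pi)$.

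The component of $v^{(0)}$ along a normalized eigenvector $\psi$ is $1-iA\lambda$ times that of $u$. The real or the imaginary part of the latter is Gaussian with variance at least $\lambda_{\min}(M)/2\ge1$. With probability tending to one, all $J$ components therefore have modulus at least $h$, while $\|v^{(0)}\|\le h^{-4}$. Thus (S) holds with $Q=h^{-5}$, and Theorem 2 applies. $\square$

We have made no new experiments, but (5.2) can be compared with Table 1 of [13]. There $\varepsilon=10^{-7.5}$, and we take $\sigma=2^{-48}$ for the CDC 6600. For $A=100$ the formula gives about 84 steps, and the table reports between 82 and 90 on meshes with at least 225 points. For $A=10$, where the number of steps is less than $p$, it gives about 8 against the reported 16 or 17. These runs lie far outside the hypotheses of the corollary, and the close agreement for $A=100$ is probably in part accidental.
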